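# On the Exact Class of Compact Groups for Which Equivariance Forces Convolution

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic principle of equivariant deep learning, due to Kondor and Trivedi, says that a linear layer commuting with the action of a compact group $G$ must be a convolution. The principle is stated without any continuity hypothesis, and we determine exactly how far it extends in that form. For $1<p<\infty$, all equivariant linear maps between the $L^p$ spaces of homogeneous spaces of $G$ are convolutions if and only if the group of connected components of $G$ is topologically finitely generated. For every other compact group we construct a nonzero equivariant layer that vanishes on all band-limited inputs. We also determine, up to an additive constant depending only on $p$, how many differences $w-\mathbb T_gw$ are needed to represent every function of mean zero. These results extend automatic continuity theorems of Meisters–Schmidt, Johnson, Bourgain and Rosenblatt to all compact groups. The main tool is a dimension-free bound on almost invariant subspaces in irreducible representations.

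## 1. Introduction

Kondor and Trivedi (2018) showed that weight sharing is forced by symmetry: a linear layer that is equivariant to a compact group $G$ is a generalized convolution. Their argument splits the activations into Fourier components, applies Schur's lemma to each, and reassembles the pieces. For finite groups nothing more is needed. For infinite groups, finite sums of Fourier components are only dense, so the last step requires the layer to be continuous. Later treatments build in an assumption of this kind, by starting from integral kernels (Cohen et al., 2019) or bounded operators (Aronsson, 2022; McEwen, 2026).

This paper asks when symmetry alone is enough. Let $G^\circ$ be the identity component of $G$. In brief, the answer is the following.

**Theorem 1 (informal).** *Equivariance alone forces a linear layer on $L^p$, $1<p<\infty$, to be a convolution if and only if $G/G^\circ$ has a finitely generated dense subgroup.*

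The question turns out to be equivalent to a problem from harmonic analysis: is every translation invariant linear form on $L^p(G)$ a multiple of the Haar integral? Meisters and Schmidt (1972) proved that it is when $p=2$ and $G$ is connected and abelian. Meisters (1973) found a counterexample on the Cantor group, and Johnson (1983) obtained the criterion above for abelian groups and $p=2$. Bourgain (1986) treated all $1<p<\infty$ for connected metrizable abelian groups. On the nonabelian side, Rosenblatt (1985) gave a positive answer when some finite subset of $G$ has a spectral gap. We know of no earlier criterion covering all compact groups, or even all connected ones. The restriction on $p$ is necessary, since the circle already carries discontinuous invariant forms on $L^1$ and on its continuous functions (Saeki, 1984).

The difficulty is that a spectral gap often does not exist, while the abelian proofs rely on all irreducible representations being one dimensional. We show instead that, after adding boundedly many random elements to a generating set, the *fraction* of a representation that is almost invariant is polynomially small on average. For finite groups the proof uses the classification of finite simple groups, through published character bounds. Choosing translations at random is the idea of Meisters and Schmidt, and passing from $L^2$ to $L^p$ by interpolating random convolution operators is Bourgain's.

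Our results concern the linear part of a layer, and we propose no new architecture. Sections 3–5 develop the theory, and Section 6 gives examples, including a quantitative consequence for finite networks. The longer proofs are in the Appendix.

## 2. Notation

Groups are compact Hausdorff, representations are continuous and unitary, and $\mu$ is the Haar probability measure. We write $d(G)$ for the least number of topological generators of $G/G^\circ$. It is $0$ for connected groups and may be infinite.

For an operator $X$ on a finite dimensional space $V$, put $\tau(X)=\operatorname{tr}X/\dim V$ and $\|X\|_\tau^2=\tau(X^*X)$. When the representation $\rho$ is clear, we write $g$ for $\rho(g)$. The letters $C,c$ denote positive absolute constants that may change from line to line.

## 3. Equivariant layers and invariant forms

We identify $L^p(G/H)$ with the right $H$-invariant functions in $L^p(G)$. The group acts by $\mathbb T_gf(x)=f(g^{-1}x)$. The Fourier transform at an irreducible representation (irrep) $\rho$ is $\hat f(\rho)=\int f\rho\,d\mu$, so $\widehat{\mathbb T_gf}(\rho)=\rho(g)\hat f(\rho)$. A function is *band-limited* if only finitely many of its Fourier matrices are nonzero.

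### 3.1 Generalized convolution

On an infinite group even the identity map is not convolution with a function. We therefore use the Fourier form of convolution, which is what the proof of Kondor and Trivedi produces.

**Definition 1.** A linear map $\phi:L^p(G/H)\to L^p(G/K)$ is **equivariant** if $\phi\mathbb T_g=\mathbb T_g\phi$ for all $g\in G$. It is a **generalized convolution** if there are matrices $B_\rho$ such that
$$\widehat{\phi(f)}(\rho)=\hat f(\rho)B_\rho\qquad\text{for all } f \text{ and all irreps }\rho .$$

For finite $G$ this is convolution with a filter on $H\backslash G/K$. In general, a generalized convolution is equivariant and has closed graph, so it is bounded. Layers with several channels are handled one pair of channels at a time.

### 3.2 Invariant forms and differences

An *invariant form* is a linear map $\lambda:L^p(G)\to\mathbb C$, not assumed continuous, with $\lambda\circ\mathbb T_g=\lambda$ for all $g$.

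**Proposition 1.** *If every invariant form on $L^p(G)$ is a multiple of the Haar integral, then every equivariant linear map $L^p(G/H)\to L^p(G/K)$ is a generalized convolution.*

A form is invariant exactly when it vanishes on all differences $w-\mathbb T_gw$. This motivates the following quantity.

**Definition 2.** Let $k_p(G)$ be the least $k$, possibly infinite, such that every $f\in L^p(G)$ of mean zero can be written as
$$f=\sum_{i=1}^k(w_i-\mathbb T_{g_i}w_i),\qquad w_i\in L^p(G),\ g_i\in G .$$
The elements $g_i$ may depend on $f$.

## 4. Almost invariant subspaces of finite and connected groups

Let $S$ be a tuple of $l$ group elements. Define
$$\Delta_S=\sum_{s\in S}(1-s)^*(1-s),\qquad \Theta_S=1-\frac{\Delta_S}{4l}=\frac12+\frac1{4l}\sum_{s\in S}(s+s^{-1}).$$
Thus $\Theta_S$ is the operator of the lazy random walk, and $0\le\Theta_S\le1$ in every representation.

**Definition 3.** Let $\rho$ be a representation on a finite dimensional space $V$. A subspace $W$ is **$(S,\eta)$-invariant** if $\|su-u\|\le\eta\|u\|$ for all $s\in S$ and $u\in W$. Let $\nu_\rho(S,\eta)$ be the largest value of $\dim W/\dim V$ over such subspaces.

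This is an upper semicontinuous function of $S$. Note that a word of length $j$ in $S^{\pm1}$ moves a unit vector of $W$ by at most $j\eta$. The next two propositions are the core of the paper.

**Proposition 2 (finite groups).** *Let a tuple $S$ of $d\ge1$ elements generate a finite group $Q$, and let $a$ be uniform in $Q$. For every nontrivial irrep $\rho$ and every $\eta>0$,*
$$\mathbb E\,\nu_\rho((S,a),\eta)\le C(d\eta)^c .$$

**Proposition 3 (connected groups).** *Every compact connected group has closed connected abelian subgroups $Y_1,Y_2,Y_3$ with the following property. If $a_j$ are independent Haar elements of $Y_j$, then for every nontrivial irrep $\rho$ and every $\eta>0$,*
$$\mathbb E\,\nu_\rho((a_1,a_2,a_3),\eta)\le4\eta^{1/3}.$$

In both cases the random tuple is Haar distributed on a coset of a closed subgroup of a power of the group, and all random tuples below are built from ones of this kind. The exponents are small, but random conjugation amplifies them. Given a random tuple $S$ in a group $\Gamma$, let $S^{(m)}$ be the concatenation of $m$ independent copies of $S$, each conjugated by its own independent Haar element of $\Gamma$.

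**Proposition 4 (amplification).** *Suppose a random $l$-tuple $S$ in $\Gamma$ satisfies $\mathbb E\,\nu_\rho(S,\eta)\le\beta\eta^{\kappa}$ for all nontrivial irreps $\rho$ and all $\eta>0$. Then in any unitary representation of $\Gamma$, every vector $v$ orthogonal to the invariant vectors satisfies*
$$\mathbb E\,\|\Theta_{S^{(m)}}^tv\|^2\le C_{\kappa,m}\,\beta^m\,l^{\kappa m}\,t^{-\kappa m/2}\,\|v\|^2\qquad(t\ge1).$$

## 5. Main result: the groups for which equivariance forces convolution

**Theorem 1.** *Let $G$ be a compact group and $1<p<\infty$. The following are equivalent.*

- **(a)** *For all closed subgroups $H,K$, every equivariant linear map $L^p(G/H)\to L^p(G/K)$ is a generalized convolution.*
- **(b)** *Every invariant form on $L^p(G)$ is a multiple of the Haar integral.*
- **(c)** $d(G)<\infty$.

*If $d(G)=\infty$, there is a nonzero equivariant linear map $L^p(G)\to L^p(G)$ that vanishes on every band-limited function.*

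**Theorem 2.** *For each $1<p<\infty$ there is a constant $C_p$ such that every compact group satisfies*
$$d(G)\le k_p(G)\le d(G)+C_p .$$

We start with the lower bound and the counterexample, which are elementary.

**Proof of Theorem 2 (lower bound).** Suppose $d(G)>k$. Then there is an open normal subgroup $N_k$ such that $G/N_k$ cannot be generated by $k$ elements. Otherwise the $k$-tuples generating $G$ modulo $N$ would form a directed family of nonempty closed subsets of $G^k$, and a common point would topologically generate $G/G^\circ$.

Let $f_k=\mathbf 1_{N_k}-\mu(N_k)$. For every open subgroup $U$,
$$\int_Uf_k\,d\mu=\mu(U\cap N_k)-\mu(U)\mu(N_k)\ge0, \tag{1}$$
because $[G:U\cap N_k]\le[G:U][G:N_k]$. The inequality is strict when $N_k\subseteq U\ne G$.

Given $g_1,\dots,g_k$, take $U=\langle g_1,\dots,g_k\rangle N_k$, a proper open subgroup. Each $w-\mathbb T_{g_i}w$ has integral zero over $U$, but $f_k$ does not. So $f_k$ is not a sum of $k$ differences. ∎

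**Proof of Theorem 1 (the counterexample).** Let $d(G)=\infty$, and put
$$f=\sum_{k\ge1}2^{-k}f_k .$$
This function is continuous and has mean zero. Given any $g_1,\dots,g_k$, choose $U$ as above. By (1), $\int_Uf\,d\mu>0$. Hence $f$ is not in the span $\mathcal D$ of all differences, and comparing means gives $f\notin\mathcal D+\mathbb C\mathbf 1$.

Using a Hamel basis, choose a linear form $\lambda$ that vanishes on $\mathcal D+\mathbb C\mathbf 1$ and has $\lambda(f)=1$. It is invariant and is not a multiple of the integral, so (b) fails.

A nontrivial irreducible subspace is spanned by its differences, so $\lambda$ vanishes on all band-limited functions. The layer $\phi(h)=\lambda(h)\mathbf 1$ is therefore equivariant, nonzero, and zero on a dense subspace. It is unbounded, so (a) fails. ∎

The other direction rests on Section 4.

**Proof of Theorem 2 (upper bound).** Let $d=d(G)<\infty$, and let $P_0$ denote averaging over $G^\circ$. Split a function $f$ of mean zero as $(f-P_0f)+P_0f$. We treat the two terms with the following data.

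1. For $f-P_0f$, take $X=G$, $\Gamma=G^\circ$, and the triple $S$ of Proposition 3.
2. For $P_0f$, take $X=\Gamma=G/G^\circ$ and $S=(s_1,\dots,s_d,a)$, where the $s_i$ are topological generators and $a$ is Haar. Every irrep of this profinite group factors through a finite quotient, so Proposition 2 applies. If $d=0$, this term is zero.

In both cases the term is a function $h\in L^p(X)$ with $Ph=0$, where $P$ is averaging over $\Gamma$. The hypothesis of Proposition 4 holds with an absolute exponent $\kappa$.

Let $\Xi$ be the probability space of $S^{(m)}$, and write $\Theta=\Theta_{S^{(m)}}$. Consider the linear map
$$J_t:L^r(X)\to L^r(\Xi\times X),\qquad J_th=\Theta^t(h-Ph).$$
Its norm is at most $2$ for $r=1,\infty$. For $r=2$ it is $O(t^{-\kappa m/4})$ by Proposition 4. By Riesz–Thorin interpolation, for $r=p$ it is $O(t^{-\theta\kappa m/4})$, where $\theta=2\min(1/p,1-1/p)$.

Choose $m$, depending only on $p$, with $\theta\kappa m>4$. Then $\sum_t\mathbb E\|\Theta^th\|_p<\infty$. So $w=\sum_{t\ge0}\Theta^th$ converges almost surely, and
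$$h=(1-\Theta)w=\frac1{4ml}\sum_{b\in S^{(m)}}(1-\mathbb T_b)(1-\mathbb T_{b^{-1}})w .$$

In case 1 this is a sum of $3m$ differences. In case 2 every $b$ is a word in $d+2m$ elements: the $s_i$, the $m$ copies of $a$, and the $m$ conjugators. The identities
$$1-xy=(1-x)y+(1-y),\qquad 1-x^{-1}=-(1-x)x^{-1}$$
turn the sum into $d+2m$ differences, which we lift to $G$. Thus $k_p(G)\le d+5m$. ∎

**Proof of Theorem 1 (remaining implications).** If (c) holds, then by Theorem 2 an invariant form vanishes on all functions of mean zero. This is (b). Proposition 1 gives (a). ∎

## 6. Examples

### 6.1 Rotations at many sites

Let $G=\mathrm{SO}(3)^{\mathbb N}$, the group of independent rotations at infinitely many sites. No finite subset has a spectral gap. Indeed, any finitely many elements nearly agree in some two coordinates, and then they nearly fix the identity matrix in the corresponding irrep $\mathbb C^3\otimes\mathbb C^3$. So neither Rosenblatt's theorem nor the abelian results apply. Nevertheless, every equivariant layer is a convolution, and $C_p$ differences suffice. The same bound serves for every connected compact group.

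### 6.2 Hierarchical symmetries

Let $G$ be the automorphism group of the infinite rooted tree in which each node has five children. Multiplying the signs of the local permutations on each level maps $G$ onto $(\mathbb Z/2)^{\mathbb N}$. Hence $d(G)=\infty$, and there are equivariant layers on $L^p(G)$ that are not convolutions.

If only even permutations are allowed at each node, the group is topologically generated by two elements (Bhattacharjee, 1994), and all equivariant layers are convolutions.

### 6.3 Finite networks with approximate equivariance

On a finite group continuity is automatic, but our estimates still give information. Regard the linear maps $\phi:L^2(G/H)\to L^2(G/K)$ as a unitary representation of $G$, with the Hilbert–Schmidt inner product. The projection $\bar\phi$ of $\phi$ onto the invariant vectors is the nearest convolution. Penalizing the distance to it is one way to train approximately equivariant networks (Berndt and Stühmer, 2026).

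**Corollary 1.** *There is an absolute constant $C$ with the following property. Let $G$ be finite, and form $S'$ by adding $C$ uniform random elements to a generating set of size $d\ge1$. Fix a linear map $Z$. With probability at least $9/10$, all layers $\phi$ simultaneously satisfy*
$$|\langle\phi-\bar\phi,Z\rangle|\le Cd^{\,C}\,\|Z\|\,\max_{g\in S'}\|\mathbb T_g\phi-\phi\mathbb T_g\| .$$

**Proof.** Apply Propositions 2 and 4 with $\kappa m>4$, using $2m$ of the random elements. We get $Z-\bar Z=(1-\Theta)w$ with $\mathbb E\|w\|\le Cd^C\|Z\|$. Then
$$\langle\phi-\bar\phi,Z\rangle=\langle\phi,Z-\bar Z\rangle=\langle(1-\Theta)\phi,w\rangle .$$
Each entry of $S^{(m)}$ is a word of length at most three in $S'$, so $\|(1-\Theta)\phi\|$ is at most three times the maximum in the statement. Markov's inequality finishes the proof. ∎

Thus testing equivariance on $d+O(1)$ elements controls any prescribed linear statistic of a layer, regardless of the size of the group. Fewer than $d(G)$ elements cannot do this, because they commute with integration over a proper subgroup. Nor can the tests be chosen to work for all $Z$ at once. By the pigeonhole principle, any bounded set of elements of a large cyclic group nearly fixes a nontrivial character.

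## 7. Conclusions

Equivariance forces convolution, with no analytic assumption on the layer, precisely for the compact groups whose component group is topologically finitely generated. The number of generators also determines the number of differences needed, up to an additive constant.

We have not optimized $C_p$. When $d(G)=\infty$, we have also not classified the individual spaces $G/H$ on which the conclusion survives. It would be interesting to know whether Proposition 2 can be proved without the classification of finite simple groups, which the connected case does not use.

## References

- Aronsson, J. Homogeneous vector bundles and $G$-equivariant convolutional neural networks. *Sampl. Theory Signal Process. Data Anal.* 20, 2022.
- Berndt, T. and Stühmer, J. Approximate equivariance via projection-based regularisation. arXiv:2601.05028, 2026.
- Bhattacharjee, M. The probability of generating certain profinite groups by two elements. *Israel J. Math.* 86, 1994.
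- Bott, R. and Samelson, H. Applications of the theory of Morse to symmetric spaces. *Amer. J. Math.* 80, 1958.
- Bourbaki, N. *Lie Groups and Lie Algebras, Chapters 4–6.* Springer, 2002.
- Bourgain, J. Translation invariant forms on $L^p(G)$ $(1<p<\infty)$. *Ann. Inst. Fourier* 36(1):97–104, 1986.
- Cohen, T., Geiger, M. and Weiler, M. A general theory of equivariant CNNs on homogeneous spaces. *NeurIPS*, 2019.
- Hofmann, K. H. and Morris, S. A. *The Structure of Compact Groups.* De Gruyter, 1998.
- Johnson, B. E. A proof of the translation invariant form conjecture for $L^2(G)$. *Bull. Sci. Math.* 107, 1983.
- Kleidman, P. and Liebeck, M. *The Subgroup Structure of the Finite Classical Groups.* Cambridge, 1990.
- Kondor, R. and Trivedi, S. On the generalization of equivariance and convolution in neural networks to the action of compact groups. *ICML*, 2018.
- Landazuri, V. and Seitz, G. On the minimal degrees of projective representations of the finite Chevalley groups. *J. Algebra* 32, 1974.
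- Larsen, M. and Tiep, P. H. Uniform character bounds for finite classical groups. *Ann. of Math.* 200, 2024.
- McEwen, J. D. Unifying spherical convolutions through lifting. arXiv:2610.13892, 2026.
- Meisters, G. H. Some discontinuous translation-invariant linear forms. *J. Funct. Anal.* 12, 1973.
- Meisters, G. H. and Schmidt, W. M. Translation-invariant linear forms on $L^2(G)$ for compact abelian groups $G$. *J. Funct. Anal.* 11, 1972.
- Müller, T. W. and Schlage-Puchta, J.-C. Character theory of symmetric groups, subgroup growth of Fuchsian groups, and random walks. *Adv. Math.* 213, 2007.
- Rosenblatt, J. Translation-invariant linear forms on $L_p(G)$. *Proc. Amer. Math. Soc.* 94:226–228, 1985.
- Saeki, S. Discontinuous translation invariant functionals. *Trans. Amer. Math. Soc.* 282:403–414, 1984.

# Appendix

## A. Background from group and representation theory

Besides Schur's lemma and Clifford theory, we use the following published results.

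**A1 (classification; see Kleidman and Liebeck, 1990).** Fix a large absolute constant $n_0$. With finitely many exceptions, a nonabelian finite simple group $T$ is alternating of degree at least $n_0$, of Lie type and bounded rank, or classical of dimension $n\ge n_0$. In the last case $T=X/Z(X)$, where $X$ is $\mathrm{SL}$, $\mathrm{SU}$, $\mathrm{Sp}$ or $\Omega$ on $\mathbb F_q^n$, and the form, if there is one, is nondegenerate. The automorphisms of $T$ are then induced by semilinear maps, together with inverse transpose for $\mathrm{SL}$.

**A2 (Landazuri and Seitz, 1974).** A nontrivial irreducible projective representation of a simple group of Lie type of rank $r$ over $\mathbb F_q$ has degree at least $q^{cr}$.

**A3 (Larsen and Tiep, 2024, Theorems A and 5.5).** For an irreducible character $\chi$ of a simple group $T$ of Lie type and $y\in T$,
$$|\chi(y)|/\chi(1)\le\chi(1)^{-c\log|y^T|/\log|T|}.$$
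For the classical groups in A1, also $|\chi(y)|/\chi(1)\le\chi(1)^{-cs/n}$. Here $s$ is the codimension of the largest eigenspace, over $\overline{\mathbb F}_q$, of a lift of $y$ to $X$.

**A4 (Müller and Schlage-Puchta, 2007).** Let $n$ be large, $\chi$ an irreducible character of $\mathbb S_n$, and $f$ the larger of $1$ and the number of fixed points of $y$. Then $|\chi(y)|/\chi(1)\le\chi(1)^{-c\log(n/f)/\log n}$.

**A5 (Hofmann and Morris, 1998, Theorem 9.24).** A compact connected group is a quotient of $Z\times\prod_iG_i$, where $Z$ is compact connected abelian and each $G_i$ is a simple, simply connected compact Lie group.

Now fix one such Lie group, with rank $r$, root system $\Phi$ and Coxeter number $h\ge r+1$.

**A6 (Bott and Samelson, 1958).** Every element is a product of an element of the maximal torus and at most $|\Phi|/2$ elements of the subgroups $\mathrm{SU}(2)_\alpha$ attached to the simple roots.

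**A7 (Bourbaki, 2002, VI.1.11).** Under a Coxeter element, $\Phi$ splits into $r$ orbits of size $h$. The $j$th orbit contains a Weyl conjugate of the $j$th simple root.

## B. Proof of Proposition 1

Precomposing with right averaging over $H$, we may assume that $\phi$ is defined on all of $L^p(G)$. Fix an irrep $\rho$, and let $\Lambda_j(f)$ be the $j$th row of $\widehat{\phi(f)}(\rho)$. Equivariance gives $\Lambda_j(\mathbb T_gf)=\sum_k\rho_{jk}(g)\Lambda_k(f)$. Define
$$\Psi_i(f)=\sum_j\Lambda_j(\overline{\rho_{ji}}\,f).$$
Since $\overline{\rho_{ji}}\,\mathbb T_gf=\sum_l\overline{\rho_{jl}(g)}\,\mathbb T_g(\overline{\rho_{li}}f)$, unitarity of $\rho(g)$ gives
$$\Psi_i(\mathbb T_gf)=\sum_{j,k,l}\overline{\rho_{jl}(g)}\rho_{jk}(g)\,\Lambda_k(\overline{\rho_{li}}f)=\Psi_i(f).$$
By hypothesis, $\Psi_i(f)=(\int f\,d\mu)\,b_i$ for a fixed row vector $b_i$. Using $\sum_i\overline{\rho_{ji}}\rho_{ki}=\delta_{jk}$, we obtain
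$$\Lambda_k(f)=\sum_i\Psi_i(\rho_{ki}f)=\sum_i\hat f(\rho)_{ki}\,b_i .$$
Take $B_\rho$ to be the matrix with rows $b_i$. ∎

## C. Proof of Proposition 2

Fix an integer $R\ge2$, which will be a small power of $1/(d\eta)$. Lemmas 1 and 2 give two different reasons for $\nu_\rho$ to be small. Lemmas 3 and 4 show that one of them always applies to a primitive group. For an action on a finite set, $\operatorname{fpr}(g)$ denotes the proportion of points fixed by $g$.

### C.1 Large orbits

The first lemma uses a standard return probability estimate.

**Lemma 1.** *Let $S$ be a generating tuple of $Q$ with $d$ entries. Suppose $Q$ acts on a finite nonempty set $\Omega$ with all orbits of size at least $R$, and that*
$$|\tau(g)|\le C_0(\operatorname{fpr}(g)+1/R)^{c_0}\qquad(g\in Q), \tag{2}$$
*where $0<c_0\le1$. If $dR^4\eta^2\le1$, then $\nu_\rho(S,\eta)\le6C_0R^{-c_0}$.*

**Proof.** Put $t=2dR^4$. On an $(S,\eta)$-invariant subspace, $\langle\Theta_Su,u\rangle\ge(1-\eta^2/4)\|u\|^2$. The min-max principle gives
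$$\tau(\Theta_S^t)\ge\nu_\rho(S,\eta)(1-\eta^2/4)^t\ge\nu_\rho(S,\eta)/2 .$$

For $\omega\in\Omega$, let $\varphi=\Theta_S^t\delta_\omega\in\ell^2(\Omega)$. Since $x^{2t}(1-x)\le1/(2t)$ on $[0,1]$,
$$\sum_{s\in S}\|\varphi-s\varphi\|^2=4d\,\langle(1-\Theta_S)\Theta_S^{2t}\delta_\omega,\delta_\omega\rangle\le R^{-4}.$$
So the values of $\varphi$ at neighbouring points of the Schreier graph differ by at most $R^{-2}$. At least $R$ points lie within distance $R$ of $\omega$, and one of them has probability at most $1/R$. Hence $\varphi(\omega)\le2/R$.

If $x_t$ is the position of the walk on $Q$ at time $t$, this shows $\mathbb E\operatorname{fpr}(x_t)\le2/R$. By (2) and Jensen's inequality, $\tau(\Theta_S^t)=\mathbb E\,\tau(x_t)\le C_0(3/R)^{c_0}$. ∎

### C.2 Small elements

Let $Q\subset\mathrm U(V)$ be finite and irreducible. Call $g\in Q$ **$B$-small** if it lies in the linear span of a conjugation invariant subset of $Q$ that contains $1$ and has at most $B$ elements.

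**Lemma 2.** *Let $S$ generate $Q$. Suppose there are distinct $x_1,\dots,x_R\in Q$ such that every power of every $x_i^{-1}x_j$ is $B$-small. If $8B^3R^3\eta<1$, then $\mathbb E_a\,\nu_\rho((S,a),\eta)\le1/R$.*

**Proof.** Let $E$ be the span of a set $A$ as in the definition of smallness. We first prove two estimates for $X\in E$.

For a $\tau$-orthonormal basis $X_1,\dots,X_k$ of $E$, the operator $\sum X_i^*X_i$ does not depend on the basis. It therefore commutes with $Q$, and by Schur's lemma it equals $k\cdot1$. Any unit vector extends to such a basis, so
$$\|X\|_{\rm op}\le\sqrt B\,\|X\|_\tau . \tag{3}$$

Next, let $u,u'$ be unit vectors that each $s\in S$ moves by at most $\eta$. Represent the functional $X\mapsto\langle Xu',u\rangle$ on $E$ by $Y\in E$. By (3), $\|sYs^{-1}-Y\|_\tau\le\delta:=2\eta\sqrt B$ for $s\in S$.

As a representation of $Q$, the space $E$ is a quotient of $\ell^2(A)$, so it embeds unitarily in $\ell^2(A)$. If the generators move a vector of $\ell^2(A)$ by at most $\delta$, each entry is within $B\delta$ of its orbit mean. Thus $Y$ is within $B^{3/2}\delta$ of its $Q$-average. The $Q$-average of $X$ is $\tau(X)1$, so
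$$|\langle Xu',u\rangle-\tau(X)\langle u',u\rangle|\le2\eta B^2\|X\|_\tau . \tag{4}$$

We may assume that $\|1-x_i^{-1}x_j\|_{\rm op}\ge1/R$ for all $i\ne j$. If some ratio $z$ violates this, it has an eigenvalue $e^{\mathrm i\vartheta}$ with $0<|\vartheta|\le\pi/(2R)$. Choose $R$ powers of $z$ whose corresponding eigenvalues lie within angle $|\vartheta|/2$ of the $R$ distinct $R$th roots of unity. These powers are pairwise at distance at least $3/R$, and we use them in place of the $x_i$.

Fix $a\in Q$, and let $W_i$ be an $((S,ax_i),\eta)$-invariant subspace of maximal dimension. Take unit vectors $u\in W_i$ and $u'\in W_j$ with $i\ne j$, and put $z=x_i^{-1}x_j$. Then
$$\langle zu',u\rangle=\langle ax_ju',ax_iu\rangle$$
is within $2\eta$ of $\langle u',u\rangle$. Combining this with (4) gives $|1-\tau(z)|\,|\langle u',u\rangle|\le4\eta B^2$. By (3),
$$|1-\tau(z)|\ge\tfrac12\|1-z\|_\tau^2\ge\frac1{2BR^2}.$$
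Hence $|\langle u',u\rangle|\le8\eta B^3R^2<1/R$.

It follows that the sum of the $W_i$ is direct: in a vanishing sum $\sum u_i=0$, take the inner product with the longest summand. So $\sum_i\nu_\rho((S,ax_i),\eta)\le1$. Each $ax_i$ is uniform when $a$ is, and averaging over $a$ finishes the proof. ∎

### C.3 Simple groups

For a nonabelian finite simple group $T$, let $D$ be the least degree of a nontrivial irrep. A nontrivial orbit of $T$ has more than $D$ points. If $U$ is an irreducible projective representation of dimension $e>1$, then $\operatorname{End}(U)$ has exactly one trivial constituent, so $e^2>D$.

**Lemma 3.** *There are absolute constants $C_1\ge1\ge c_1>0$ such that every such $T$ has the following properties.*

1. *Some nonidentity element has an $\operatorname{Aut}(T)$-orbit of size at most $D^{C_1}$.*
2. *There is a finite $\operatorname{Aut}(T)$-set $\Omega_T$ without $T$-fixed points such that the following holds. If $x\mapsto x_U$ is an irreducible projective representation of dimension greater than one, and a unitary $J$ satisfies $Jx_UJ^{-1}\propto\alpha(x)_U$ for an automorphism $\alpha$ and all $x\in T$, then*
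$$|\tau(J)|\le C_1(\operatorname{fpr}(\alpha)+1/D)^{c_1}.$$

**Proof.** Finitely many groups can be absorbed into the constants, with $\Omega_T=\operatorname{Aut}(T)$. Let $r(y)$ be the maximum of $|\chi(y)|/\chi(1)$ over the nontrivial irreducible characters of $T$. Decomposing $\operatorname{End}(U)$ gives $|\tau(y_U)|^2\le1/D+r(y)$.

By Schur's lemma, $\mathbb E_x\,x_U^{-1}Jx_U=\tau(J)1$. This yields the classical identity $|\tau(J)|^2=\mathbb E_x\,\tau(x_U^{-1}Jx_UJ^{-1})$, and hence
$$|\tau(J)|^4\le1/D+\mathbb E_x\,r(x^{-1}\alpha(x)).$$
By Jensen's inequality, part 2 follows once we find $\Omega_T$ with
$$r(y)\le C(\operatorname{fpr}(y)+1/D)^c\qquad(y\in T), \tag{5}$$
$$\mathbb E_x\operatorname{fpr}(x^{-1}\alpha(x))\le\operatorname{fpr}(\alpha)+D^{-c}. \tag{6}$$

For (6) it suffices that each point stabilizer $T_\omega$ has all its orbits on $\Omega_T\setminus\{\omega\}$ of size at least $D^c$. Indeed, the left side of (6) is the probability that $x\alpha\omega=\alpha x\omega$ for uniform $x$ and $\omega$. If $\alpha\omega\ne\omega$, then conditionally on $\omega$ and $x\omega$, the point $x\alpha\omega$ is uniform on a set of size $|T_\omega\,\alpha\omega|$.

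*Lie type of bounded rank.* By A2, $|T|\le D^C$, which gives part 1. Let $\Omega_T=\operatorname{Aut}(T)$ with left multiplication. For $y\ne1$ we have $|y^T|>D$, so A3 gives $r(y)\le D^{-c}$, proving (5). If $\alpha\ne1$, the left side of (6) is $1/[T:C_T(\alpha)]<1/D$.

*Alternating groups.* Here $D=n-1$, and 3-cycles give part 1. Let $\Omega_T=\{1,\dots,n\}$. The action is doubly transitive, which gives (6).

For a nontrivial irreducible character $\chi$ of $T$, induce $\chi\bar\chi$ to $\mathbb S_n$. The induced character has degree $2\chi(1)^2$ and exactly two linear constituents, and its value at $y\in T$ is at least $|\chi(y)|^2$. Its other constituents have degree at least $n-1$. So A4 gives $|\chi(y)|^2\le2+2\chi(1)^2(f/n)^c$, proving (5).

*Classical groups.* Let $\Omega_T$ consist of the one dimensional subspaces of $\mathbb F_q^n$, together with the hyperplanes when $X=\mathrm{SL}$. By A1, $\operatorname{Aut}(T)$ acts on this set. By A2, $q^{cn}\le D\le|\Omega_T|\le2q^n$.

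The images of the elements $x\in X$ with $\operatorname{rank}(x-1)\le2$ form an $\operatorname{Aut}(T)$-invariant set of size at most $q^{4n}$. This set contains the long root elements, so part 1 holds.

For (5), let $s$ be as in A3. If $s\ge n/2$, then $r(y)\le D^{-c}$. If $s<n/2$, the largest eigenspace is unique, hence defined over $\mathbb F_q$, and the same holds in the dual space. Then $\operatorname{fpr}(y)\ge q^{-s}/2$, while $r(y)\le D^{-cs/n}\le q^{-c's}$.

For (6) with $X=\mathrm{SL}$, the stabilizer of a point or hyperplane has its other orbits of size at least $q^{n-2}$.

In the remaining cases, take distinct points $\langle u\rangle,\langle v\rangle$. There is a nondegenerate subspace $E$ of dimension at most two with $u\in E$ and $v\notin E$. If $(u,u)\ne0$, take $E=\langle u\rangle$. Otherwise take $E=\langle u,w\rangle$ with $w\notin u^\perp\cup\langle u,v\rangle$. The quasisimple classical group on $E^\perp$ fixes $u$ and is irreducible on $E^\perp$, so it does not fix $\langle v\rangle$. By A2, the orbit of $\langle v\rangle$ under this group has size at least $q^{cn}\ge D^{c'}$. ∎

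### C.4 The dichotomy

**Lemma 4.** *Let $Q\subset\mathrm U(V)$ be finite and irreducible with $|Q|\ge R$, and suppose that every normal subgroup acts isotypically. Then either the hypothesis on $x_1,\dots,x_R$ in Lemma 2 holds with $B=R^C$, or there is an action as in Lemma 1 with absolute constants $C_0,c_0$.*

**Proof.** Let $N$ be maximal among the normal subgroups of order less than $R$. Let $L=M/N$ be a minimal normal subgroup of $Q/N$. Then $|M|\ge R$. Put $\gamma=C_1+1$.

*Case I: some nonidentity $Q$-conjugacy class in $L$ has size at most $R^\gamma$.* Let $A_1\subseteq M$ be the preimage of the union of this class, its inverse, and the identity. This set is conjugation invariant, generates $M$, and has size at most $3R^{\gamma+1}$.

Let $A$ be the first of the product sets $A_1,A_1^2,\dots$ to have at least $R$ elements. Then $|A|\le3R^{\gamma+2}$. Choose distinct $x_1,\dots,x_R\in A$. Each ratio $x_i^{-1}x_j$ has at most $|A|^2$ conjugates, and so does each of its powers. Thus we may take $B=|A|^2+1\le R^{2\gamma+8}$.

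From now on, all nonidentity $Q$-classes in $L$ have size greater than $R^\gamma$. Let $\mathcal N\subseteq\mathcal M$ be the linear spans of $N$ and $M$. Both are isomorphic to full matrix algebras, because $N$ and $M$ act isotypically.

*Case II: $\mathcal N=\mathcal M$.* Every element of $M$ is then $R$-small. Choose any $R$ distinct elements of $M$.

Otherwise, the commutant of $\mathcal N$ in $\mathcal M$ has the form $\operatorname{End}(U)\otimes1$ for a factorization $V=U\otimes U'$ with $\dim U>1$. Since $Q$ normalizes this algebra, each $g\in Q$ is a tensor product $g_U\otimes g_{U'}$ of unitaries. In particular,
$$|\tau(g)|\le|\tau(g_U)| .$$
The map $g\mapsto g_U$ is a projective representation of $Q/N$. It is irreducible on $L$, because an element of $\mathcal M$ commuting with $M$ is scalar.

*Case III: $L$ is abelian.* The elements $x\in L$ with $x_U$ scalar form a normal subgroup of $Q/N$. This subgroup is not all of $L$, so it is trivial. For $x\ne1$, some $y_U$ therefore conjugates $x_U$ to a different scalar multiple of itself, and so $\operatorname{tr}x_U=0$.

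Thus the $x_U$, $x\in L$, form an orthogonal basis of $\operatorname{End}(U)$, which $Q$ permutes up to phases. Taking the trace of conjugation by $g_U$ gives
$$|\tau(g_U)|^2\le|C_L(g)|/|L| .$$
This is (2) for the action on $L\setminus\{1\}$, whose orbits have size greater than $R$.

*Case IV: $L=T_1\times\dots\times T_n$, with each $T_i\cong T$ nonabelian simple.* Operators from different factors commute, since their scalar commutators define a bicharacter of perfect groups. Hence $U=U_1\otimes\dots\otimes U_n$, where $U_i$ is an irreducible projective representation of $T_i$.

The group $Q$ permutes the factors transitively, so the $U_i$ have a common dimension $e\ge2$. Each $g_U$ is a tensor product of unitaries followed by a permutation of the factors. If that permutation has $k$ cycles, then
$$|\tau(g_U)|\le e^{-(n-k)}. \tag{7}$$

Suppose $n\ge R$, and let $\Omega$ be the set of factors. If $\operatorname{fpr}(g)<1/2$, then $n-k\ge n/4$, and (7) gives $|\tau(g)|\le2^{-n/4}\le4/R$. So in all cases $|\tau(g)|\le4(\operatorname{fpr}(g)+1/R)$.

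Suppose instead that $n<R$. By Lemma 3, some nonidentity class in $L$ has size at most $nD^{C_1}$. This must exceed $R^{C_1+1}$, so $D>R$. Let $Q$ act, through $\operatorname{Aut}(T)\wr\mathbb S_n$, on the disjoint union of $n$ copies of $\Omega_T$. All orbits have size greater than $D$.

If $g$ moves a factor, (7) gives $|\tau(g)|\le1/e\le D^{-1/2}$. If $g$ fixes every factor, it induces automorphisms $\alpha_1,\dots,\alpha_n$, and Lemma 3 gives
$$|\tau(g)|\le C_1\big(\min_i\operatorname{fpr}(\alpha_i)+1/D\big)^{c_1}\le C_1(\operatorname{fpr}(g)+1/R)^{c_1}.$$
Thus (2) holds in either case. ∎

### C.5 Completion of the proof

Assume $\eta\le d^{-1}R^{-C_2}$, where $C_2$ is a large absolute constant. We show that the expectation in Proposition 2 is at most $CR^{-c}$.

Write $\rho=\operatorname{Ind}_H^Q\sigma$ with $H$ minimal. By Clifford theory, every normal subgroup of $H$ acts isotypically in the irrep $\sigma$. Also $\sigma$ is nontrivial, since otherwise $\rho$ would contain the trivial representation. Put $n=[Q:H]$.

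If $n\ge R$, then $|\tau(g)|\le\operatorname{fpr}(g)$ for the action on $Q/H$, and Lemma 1 applies.

Now let $n<R$. Choose coset representatives $t_\omega$, $\omega\in Q/H$, that are words of length less than $n$ in $S^{\pm1}$, with $t_H=1$. The $dn$ Schreier generators $t_{s\omega}^{-1}st_\omega$ form a generating tuple $S_H$ of $H$. The element $a_H=t_{aH}^{-1}a$ is uniform in $H$. All of these are words of length at most $2n$ in $(S,a)$.

Decompose $V=\bigoplus_\omega V_\omega$, and let $\pi$ be the projection onto $V_H$, which commutes with $H$. Let $W$ be $((S,a),\eta)$-invariant, and let $u\in W$ be a unit vector. Some component $u_\omega$ has norm at least $n^{-1/2}$. Applying $t_\omega^{-1}$ gives
$$\|\pi u\|\ge n^{-1/2}-n\eta\ge\tfrac12n^{-1/2}.$$
So $\pi$ is injective on $W$, and $\pi W$ is $((S_H,a_H),\eta')$-invariant with $\eta'=4R^2\eta$. Consequently
$$\nu_\rho((S,a),\eta)\le\nu_\sigma((S_H,a_H),\eta').$$

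If $|\sigma(H)|<R$, each element of $H$ moves a unit vector of $\pi W$ by at most $R\eta'<1$. The average of $\sigma$ is zero, so $\pi W=0$. Otherwise apply Lemma 4 to $\sigma(H)$, followed by Lemma 1 or Lemma 2. The tuple $S_H$ has at most $dR$ entries, so both smallness conditions on $\eta'$ hold when $C_2$ is large. This proves the bound $CR^{-c}$.

Finally, take $R=\lfloor(d\eta)^{-1/C_2}\rfloor$. If this is less than $2$, the proposition is trivial. ∎

## D. Proof of Proposition 3

By A5 we may assume that the group is $Z\times\prod_iG_i$. Let $Y_1$ be the product of $Z$ and a maximal torus of each $G_i$.

For each simple root $\alpha$ of $G_i$, Euler angles provide a circle $C_\alpha\subset\mathrm{SU}(2)_\alpha$ such that $\mathrm{SU}(2)_\alpha\subseteq Y_1C_\alpha Y_1$. Colour each Dynkin diagram properly with two colours. Circles of the same colour commute. Let $Y_2$ and $Y_3$ be the products, over all $i$, of the tori generated by the circles of each colour.

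We need two facts about a factor $G_i$ with Coxeter number $h$.

- By A6 and A7, each of its elements is a product of at most $3rh/2+1\le2h^2$ elements of $Y_1\cup Y_2\cup Y_3$.
- In a representation of $G_i$ without invariant vectors, the zero weight space has relative dimension at most $1/(h+1)$. To see this, let $m_\lambda$ be the weight multiplicities. No nonzero vector of weight zero is killed by all simple raising operators, so $m_0\le\sum_{\alpha\text{ simple}}m_\alpha$. By A7 and Weyl invariance, $\sum_{\alpha\in\Phi}m_\alpha\ge hm_0$.

We may assume $\eta<1$. Put $\theta=\eta^{1/3}$. Let $E_j\subseteq V$ be the sum of the weight spaces of $Y_j$ whose characters $\lambda$ are nontrivial and satisfy $|\lambda(a_j)-1|\le\theta$. Since $Y_j$ is connected, $\lambda(a_j)$ is uniform on the circle for nontrivial $\lambda$. Therefore $\mathbb E\dim E_j\le\frac\theta2\dim V$.

Let $W$ be $((a_1,a_2,a_3),\eta)$-invariant, and put $W'=W\cap(E_1+E_2+E_3)^\perp$. For each $j$, a unit vector of $W'$ is within $\eta/\theta=\eta^{2/3}$ of the $Y_j$-invariant vectors. In particular, $W'$ projects injectively into $V^{Y_1}$.

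If $Z$ acts nontrivially, it acts by a nontrivial character, so $V^{Y_1}=0$ and $W'=0$. Otherwise some $G_i$ acts nontrivially, and hence without invariant vectors. Each element of $G_i$ moves a unit vector of $W'$ by at most $4h^2\eta^{2/3}$.

If this number is less than $1$, averaging over $G_i$ shows that $W'=0$. If it is at least $1$, the zero weight bound gives
$$\dim W'/\dim V\le1/h\le2\eta^{1/3}.$$
In all cases, $\mathbb E\,\nu_\rho\le\frac32\theta+2\eta^{1/3}\le4\eta^{1/3}$. ∎

## E. Proof of Proposition 4

Fix a nontrivial irrep $\rho$. Let $S_1,\dots,S_m$ be the copies of $S$, and $g_1,\dots,g_m$ the conjugators. Put $\delta=2m\sqrt l\,\eta$.

Let $P_i$ be the spectral projection of $\Delta_{S_i}$ for the interval $[0,\delta^2]$. Its range is $(S_i,\delta)$-invariant, so $\mathbb E\,\tau(P_i)\le\beta\delta^\kappa$. Put $P_i'=g_iP_ig_i^{-1}$.

If $u$ is a unit vector in an $(S^{(m)},\eta)$-invariant subspace, then $\delta^2\|u-P_i'u\|^2\le l\eta^2$. Thus $\|u-P_i'u\|\le1/(2m)$ for each $i$. Telescoping gives $\|P_m'\cdots P_1'u\|\ge1/2$, and so
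$$\nu_\rho(S^{(m)},\eta)\le4\,\|P_m'\cdots P_1'\|_\tau^2 .$$
By Schur's lemma, $\mathbb E_{g_i}P_i'=\tau(P_i)1$. Integrating successively over $g_m,\dots,g_1$, and then over the independent $S_i$, we get
$$\mathbb E\,\nu_\rho(S^{(m)},\eta)\le4\beta^m(2m\sqrt l\,\eta)^{\kappa m}.$$

Write $\Theta=\Theta_{S^{(m)}}$, and let $F(x)$ be the proportion of eigenvalues of $1-\Theta$ in $[0,x]$. The corresponding spectral subspace is $(S^{(m)},2\sqrt{mlx})$-invariant. Hence
$$\mathbb E\,\tau(\Theta^{2t})\le\int_0^\infty2te^{-2tx}\,\mathbb EF(x)\,dx\le C_{\kappa,m}\,\beta^m\,l^{\kappa m}\,t^{-\kappa m/2}.$$

The law of $S^{(m)}$ is invariant under simultaneous conjugation. So $\mathbb E\,\Theta^{2t}$ acts on $\rho$ as the scalar $\mathbb E\,\tau(\Theta^{2t})$. Decomposing $v$ into nontrivial irreducible components and using $\|\Theta^tv\|^2=\langle\Theta^{2t}v,v\rangle$ completes the proof. ∎
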